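# Beyond DSCS: Conditional Lower Bounds and Faster Algorithms for Verifying Collapsible Submodels

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphical model is estimation-collapsible onto a set $R$ if fitting the submodel on $R$ reproduces the marginal of the full fit. The DSCS algorithm of Wu, He and Guo verifies this in linear time on a completed partially directed acyclic graph (CPDAG), whose undirected components are chordal. We study how far that result can be extended.

For general undirected graphs with $m$ edges, we show that verification requires $m^{5/4-o(1)}$ time under the Unbalanced Triangle Detection hypothesis. We also give a deterministic algorithm with exponent $(\omega+3)/4<1.343$, where $\omega$ is the matrix multiplication exponent. The two bounds coincide if $\omega=2$. The algorithm also lists all simplicial vertices of a graph, improving the classical exponent $2\omega/(\omega+1)$.

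We then classify all restrictions on the lengths of chordless cycles in the retained subgraph. If length four is excluded, verification on $n$ vertices takes $O(n^2\log n)$ time. Otherwise it is equivalent to triangle detection. Finally, after $O(n^2)$ preprocessing of a CPDAG, each set $R$ can be verified in $O(|R|^2)$ time, and this exponent is optimal under the Online Matrix–Vector conjecture.

## 1 Introduction

Bayesian networks and undirected graphical models often contain many more variables than a given analysis needs. *Estimation-collapsibility* identifies when the remaining variables can be dropped without changing the maximum likelihood estimate of the target marginal [2–4]. In a large network, the cost of checking this property matters.

Wu, He and Guo [1] reduced the check on a CPDAG to two conditions. No arrow may leave the discarded set, and each undirected component of that set must have a complete neighborhood. Their DSCS algorithm tests both in $O(n+m)$ time on a graph with $n$ vertices and $m$ edges.

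The second condition is also the classical criterion for undirected graphs (UGs), and the same linear bound is quoted for UGs in [1, Section 2.3.2]. However, the linear-time test uses chordality, which a general UG lacks. DSCS also takes time proportional to the whole network, even when the retained set is small. This raises the following question:

*How far beyond chordal graphs does fast verification extend, and how much faster can it be on a CPDAG?*

Our contributions are as follows.

- In Section 3.1, we prove an $m^{5/4-o(1)}$ lower bound for UGs under the Unbalanced Triangle Detection (UTD) hypothesis. Under that hypothesis, the linear bound fails for general UGs.
- In Section 3.2, we give an algorithm with exponent $(\omega+3)/4$. It meets the lower bound if $\omega=2$, whereas earlier methods would then give $4/3$.
- In Section 3.3, we show that among chordless cycles of the retained subgraph, only four-cycles obstruct nearly quadratic time in $n$.
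- In Section 3.4, we give a CPDAG query time that is independent of the network size after preprocessing. Its exponent is optimal under the Online Matrix–Vector (OMv) conjecture.

Table 1: Bounds for verifying collapsibility. Additive $O(n)$ terms are omitted in the first two rows, and $\tilde O$ hides logarithmic factors.

| Setting | Upper bound | Conditional lower bound |
|---|---|---|
| UG | $m^{(\omega+3)/4+o(1)}$ | $m^{5/4-o(1)}$, under UTD |
| UG, no chordless four-cycle within $R$ | $O(n^2\log n)$ and $\tilde O(m^{5/4})$ | none claimed |
| Preprocessed CPDAG | $O(\lvert R\rvert^2)$ per query | $\lvert R\rvert^{2-o(1)}$, under OMv |

None of these results affects the correctness or the running time of DSCS on CPDAGs.

## 2 Preliminaries and Related Works

Section 2.1 fixes notation, and Section 2.2 recalls the criteria to be verified. Sections 2.3 and 2.4 cover the hardness assumptions and earlier algorithms.

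### 2.1 Graphical terminologies

For a UG $G=(V,E)$ and $A\subseteq V$, let $G_A$ be the induced subgraph. Let $\mathrm{ne}_G(A)$ be the set of vertices outside $A$ with a neighbor in $A$. A set is *complete* if its vertices are pairwise adjacent. A vertex is *simplicial* if its neighborhood is complete. A *hole* is a chordless cycle of length at least four, and a graph without holes is *chordal*.

For a CPDAG $G^*$, let $\mathrm{ch}_{G^*}(A)$ be the set of vertices outside $A$ that receive an arrow from $A$. The *undirected part* of $G^*$ has vertex set $V$ and keeps only the undirected edges. It is chordal [19].

Throughout, $R$ is the retained set, $M=V\setminus R$, $n=|V|$, and $m$ is the number of edges.

### 2.2 Criteria for estimation-collapsibility

**Definition 1.** A UG $G$ is *collapsible onto* $R$ if $\mathrm{ne}_G(C)$ is complete for every connected component $C$ of $G_M$. *UG verification* is the problem of deciding this, given $G$ and $R$.

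For multinomial and Gaussian undirected models, this condition characterizes estimation-collapsibility [2, 3]. For Bayesian networks, we use the following result.

**Proposition 1.** [1, Theorems 1 and 2, Remark 6] *Let $G^*$ be a CPDAG with undirected part $U$. Under the non-triviality assumption of [4], its model is estimation-collapsible onto $R$ if and only if $\mathrm{ch}_{G^*}(M)=\emptyset$ and $U$ is collapsible onto $R$.*

*CPDAG verification* is the problem of deciding these two graphical conditions.

### 2.3 Hardness assumptions

We use the word RAM with logarithmic word size. The lower bounds allow bounded-error randomization. The matrix multiplication exponent satisfies $2\le\omega<2.372$ [11].

**Hypothesis UTD.** Consider tripartite graphs with parts $X,Y,Z$ that have at most $\mu^{3/4}$ edges between $X$ and $Y$, and at most $\mu$ edges between each other pair of parts. For no $\varepsilon>0$ can a triangle in such a graph be detected in $O(\mu^{5/4-\varepsilon})$ time.

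This is one case of the hypothesis of Kopelowitz and Vassilevska Williams [5]. Their bound for edge counts $m_1\le m_2\le m_3$ is $(m_1m_2)^{1/3}m_3^{2/3}$, up to subpolynomial factors. We assume only the case stated above.

**Conjecture OMv.** For no $\varepsilon>0$ can a $k\times k$ Boolean matrix $A$ be multiplied by $k$ vectors, presented one at a time, in total time $O(k^{3-\varepsilon})$.

Henzinger et al. [7] showed that OMv implies the same bound for $k$ online Boolean queries $u^{\mathsf T}Av$, even after polynomial-time preprocessing of $A$.

### 2.4 Existing algorithms and bounds

**2.4.1 Bounds for UGs.** Contracting the components of $G_M$ turns UG verification into a question about simplicial vertices. Kloks, Kratsch and Müller [8] list all such vertices with exponent $2\omega/(\omega+1)\approx1.407$ in $m$.

The randomized sparse matrix multiplication of Abboud et al. [9] gives exponent $1.346$ for verification. Indeed, on a collapsible instance the Gram matrix of the neighborhoods, indexed by pairs of vertices, has $O(m)$ nonzero entries. Both exponents become $4/3$ if $\omega=2$.

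Kratsch and Spinrad [10] reduced triangle detection to finding a simplicial vertex, and Lemma 1 below adapts that idea. A reduction from dense triangle detection gives no exponent above one in $m$ if $\omega=2$. Wienöbst et al. [14] relate other operations on graphical models to Boolean matrix multiplication.

**2.4.2 Finding collapsible sets.** Recent work constructs minimal collapsible supersets in UGs [15] and, for other notions of collapsibility, in directed graphs [16, 17]. Lemma 4 below is a counting variant of the minimal-separator viewpoint of [15].

## 3 The Limits of Fast Verification of Estimation-Collapsibility

This section states the results and explains the constructions. All proofs are in Appendix A.

### 3.1 Lower bounds for undirected graphs

**Definition 2.** Let $F$ be a tripartite graph with parts $X,Y,Z$. The graph $G(F)$ is obtained by making $X$ complete, making $Y$ complete, and complementing the edges between $X$ and $Y$. Edges incident to $Z$ are unchanged.

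**Lemma 1.** *$G(F)$ is collapsible onto $R=X\cup Y$ if and only if $F$ has no triangle. Every hole of $G(F)_R$ has length four.*

**Example 1.** Let $X=\{x,x'\}$, $Y=\{y,y'\}$ and $Z=\{z\}$, and let $F$ have edges $xy,\ x'y',\ zx,\ zy'$. Then $G(F)_R$ is the cycle $x-x'-y-y'-x$, and the neighborhood $\{x,y'\}$ of $z$ is complete. Replacing $zy'$ by $zy$ creates a triangle in $F$ and destroys collapsibility.

The construction can add about $(|X|+|Y|)^2$ edges. For the graphs in Hypothesis UTD, we first shrink $X$ and $Y$ to roughly $\sqrt\mu$ vertices, which makes these edges affordable.

**Theorem 1.** *The following statements hold even when UG verification is restricted to instances in which every hole of $G_R$ has length four.*

1. *Under UTD, there is no $O(n+m^{5/4-\varepsilon})$-time algorithm for any $\varepsilon>0$.*
2. *An $O(n+m^\gamma)$-time algorithm, with $\gamma\ge1$, detects triangles in $k$-vertex graphs in $O(k^{2\gamma})$ time.*
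3. *An $O(n^\tau)$-time algorithm, with $\tau\ge2$, detects triangles in $k$-vertex graphs in $O(k^\tau)$ time.*

### 3.2 An algorithm that meets the bound if ω = 2

**Definition 3.** A *batch* consists of a UG $H$ and nonempty vertex sets $S_1,\dots,S_b$. Its size is $L=|E(H)|+\sum_i|S_i|$. The task is to test the sets for completeness. Isolated vertices that lie in no set are discarded.

UG verification reduces in linear time to a batch of size at most $m$. Take $H=G_R$ and the nonempty neighborhoods of the components of $G_M$.

Our algorithm uses the fact that a complete set lies within the closed neighborhood of *each* of its members. A large set therefore offers many such neighborhoods to choose from, and a small collection of them serves all large sets at once. We combine this observation with the degree splitting of [12] and a greedy covering in the spirit of [20].

**Lemma 2.** *Given a batch of size $L$ and $1\le t\le\sqrt L$, one can construct in $\tilde O(Lt)$ time a collection of vertex sets, called windows, with the following properties.*

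1. *Each window has at most $2\sqrt L$ vertices, and the window sizes sum to $\tilde O(L/t)$.*
2. *Completeness is decided for all but at most $L/t$ of the sets.*
3. *Each undecided set is replaced by a subset with the same answer, and is assigned to one window containing that subset.*

Each window is then handled by an algorithm for dense graphs.

**Theorem 2.**

1. *If triangles in $k$-vertex graphs can be detected in $O(k^\tau)$ time, where $2\le\tau\le3$, then UG verification takes $O(n)+\tilde O(m^{(\tau+3)/4})$ time. It can also be done in $O(n^\tau)$ time.*
2. *For every $\varepsilon>0$, UG verification takes deterministic $O(n+m^{(\omega+3)/4+\varepsilon})$ time. All simplicial vertices of a graph can be listed within the same bound.*

**Corollary 1.** *Let $\gamma^*$ be the infimum of all $\gamma$ for which UG verification takes $O(n+m^\gamma)$ time. Under UTD,*
$$\frac54\le\gamma^*\le\frac{\omega+3}{4}<1.343 .$$
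*In particular, UTD and $\omega=2$ together imply $\gamma^*=5/4$.*

**Remark 1.** The formula $(\tau+3)/4$ is also conditionally tight at $\tau=3$. It is conjectured that combinatorial algorithms, informally those avoiding fast matrix multiplication, cannot detect triangles in $O(k^{3-\varepsilon})$ time [6]. By Theorem 1(2), their optimal exponent for UG verification is then $3/2$.

### 3.3 The role of four-cycles

The linear-time test in DSCS relies on the absence of holes of every length. On dense graphs, excluding a single length is enough to come within a logarithmic factor of linear time.

Suppose $H$ has no hole of length four, and let $B$ and $C$ be disjoint complete sets. The neighborhoods in $C$ of the vertices of $B$ are then nested. Hence the vertex of $B$ with the fewest neighbors in $C$ can stand in for all of $B$. Abboud, Akmal and Fischer [13] use this nesting, together with a partition into cliques, to detect induced four-cycles. Algorithm 1 instead builds its partition from the sets being tested.

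The algorithm keeps a partition of the $D$ vertices of $H$ into complete *parts*, each with a *level*. Initially all parts are singletons of level $0$. For every vertex $v$ and part $C$, it stores the number $d(v,C)$ of neighbors of $v$ in $C$. This state persists between calls.

**Algorithm 1: Completeness test without four-holes**

Input: A set $S$ of vertices of $H$.
Output: TRUE if $S$ is complete, and FALSE otherwise.

```
1  B ← ∅
2  for ℓ ← 0 to ⌊log₂ D⌋ do
3    for each part C of level ℓ that meets S do
4      if B ≠ ∅ then
5        choose y ∈ B minimizing d(y, C)
6        if y is not adjacent to every vertex of S ∩ C then return FALSE
7      B ← B ∪ (S ∩ C)
8      if |B| ≥ 2^(ℓ+1) then
9        move the vertices of B into a new part of level ℓ+1
10       update the counts d, and set B ← ∅
11 return TRUE
```

**Lemma 3.** *Let $H$ have $D\ge2$ vertices and no hole of length four. Given the adjacency matrix of $H$, Algorithm 1 correctly tests any $b$ sets in total time $O((D+b)D\log D)$.*

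**Theorem 3.** *Fix $\Lambda\subseteq\{4,5,\dots\}$, and restrict UG verification to instances in which every hole of $G_R$ has its length in $\Lambda$.*

1. *If $4\notin\Lambda$, the problem takes $O(n^2\log n)$ time. It can also be solved in $O(n)+\tilde O(m^{5/4})$ time. Both algorithms are deterministic and use no matrix multiplication.*
2. *If $4\in\Lambda$, all bounds of Theorem 1 apply. For $2\le\tau\le3$, the problem takes $O(n^\tau)$ time if and only if triangle detection does.*

**Remark 2.** The restriction is a promise, which the algorithm does not check. It concerns only $G_R$, so edges incident to $M$ are arbitrary.

### 3.4 Repeated verification on a CPDAG

We now return to CPDAGs, in the situation where one network is queried with many retained sets. For distinct nonadjacent vertices $x,y$ of a UG $U$, let $\kappa_U(x,y)$ be the smallest number of other vertices whose removal separates $x$ from $y$.

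**Lemma 4.** *A UG $U$ is collapsible onto $R$ if and only if $\kappa_U(x,y)=\kappa_{U_R}(x,y)$ for all distinct nonadjacent $x,y\in R$.*

**Example 2.** Let $U$ consist of a path $x-p-q-y$ and a vertex $c$ adjacent to all four of its vertices. For $R=\{x,c,y\}$, we have $\kappa_U(x,y)=2$ and $\kappa_{U_R}(x,y)=1$. Once the first number is stored, non-collapsibility is detected without visiting $p$ or $q$.

**Theorem 4.**

1. *A CPDAG can be preprocessed in $O(n^2)$ time so that CPDAG verification for any nonempty $R$, given as a list, takes $O(|R|^2)$ time.*
2. *Under OMv, no algorithm with polynomial preprocessing time has query time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$. This excludes both $O(|R|^{2-\varepsilon})$ and $O((n+m)^{1-\varepsilon})$.*

Thus preprocessing helps for small retained sets. Under OMv, it cannot improve the worst-case bound of DSCS by a polynomial factor.

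## 4 Conclusion

Under UTD, linear-time verification does not extend from CPDAGs to general undirected graphs. The optimal exponent then lies between $5/4$ and $(\omega+3)/4$. Without four-holes in the retained subgraph, nearly quadratic time in $n$ suffices. On a preprocessed CPDAG, the optimal exponent in $|R|$ is two under OMv.

The lower bounds are conditional, and UTD has been studied less than OMv. With the bound on $\omega$ used here, a gap remains between $1.25$ and $1.343$. We do not know whether sparse instances without four-holes admit nearly linear time. The results are asymptotic, and we report no experiments.

## A Technical Proofs of the Main Results

### Proof of Lemma 1

The set $Z$ is independent, so its components are single vertices. Since $X$ and $Y$ are complete in $G(F)$, the neighborhood of $z\in Z$ is incomplete exactly when it contains nonadjacent vertices $x\in X$ and $y\in Y$. This says that $zx$, $zy$ and $xy$ are edges of $F$.

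A hole contains at most two vertices of any complete set. A hole within $X\cup Y$ therefore has exactly four vertices. ∎

### Proof of Theorem 1

Every instance below has the form $G(F)$, so it satisfies the restriction on holes by Lemma 1.

(1) Suppose there is an $O(n+m^{5/4-\varepsilon})$-time algorithm. We may assume $\varepsilon<1/4$. Put $\delta=\varepsilon/4$, and let $F$ be as in Hypothesis UTD, with isolated vertices removed.

Call a vertex of $X\cup Y$ *small* if it has at most $\mu^{1/2-\delta}$ neighbors in $Z$. For each edge between $X$ and $Y$ with a small endpoint, test every $Z$-neighbor of that endpoint for adjacency to the other endpoint. This finds any triangle through a small vertex, in time
$$\tilde O(\mu+\mu^{3/4}\mu^{1/2-\delta})=\tilde O(\mu^{5/4-\delta}).$$

If none is found, delete the small vertices to obtain $F'$. At most $2\mu$ edges meet $Z$, so at most $2\mu^{1/2+\delta}$ vertices of $X\cup Y$ remain. Thus $G(F')$ has $O(\mu)$ vertices and $O(\mu^{1+2\delta})$ edges, and it can be built in $\tilde O(\mu^{1+2\delta})$ time.

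By Lemma 1, one verification decides whether $F'$ has a triangle. Its exponent in $\mu$ is
$$(1+2\delta)\left(\tfrac54-\varepsilon\right)\le\tfrac54-\varepsilon+\tfrac52\delta=\tfrac54-\tfrac38\varepsilon .$$
Every step has exponent below $5/4$, contradicting UTD.

(2) and (3). Given a graph on $k$ vertices, take three copies $X,Y,Z$ of its vertex set. Join vertices in different copies when the originals are adjacent. The resulting graph $F$ has a triangle exactly when the given graph does. The graph $G(F)$ has $3k$ vertices and $O(k^2)$ edges, and is built in $O(k^2)$ time. Both claims follow from Lemma 1. ∎

### Proof of Lemma 2

Sort the adjacency lists, so that an adjacency test takes logarithmic time. Call a vertex *heavy* if its degree exceeds $\sqrt L$, and *light* otherwise. There are at most $2\sqrt L$ heavy vertices. They form the first window $W_0$.

**Case (1): sets with at most $t$ light vertices.** Test each light vertex of such a set $S$ against the rest of $S$. If a test fails, $S$ is incomplete. Otherwise, $S$ is complete exactly when $S\cap W_0$ is. Test $S\cap W_0$ directly if it has at most $t$ vertices, and assign it to $W_0$ if it has more. This uses at most $2t|S|$ tests per set, and at most $2tL$ in total.

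**Case (2): sets with more than $t$ light vertices.** Put these sets in a pool $\mathcal U$. Let $w(x)=\deg(x)+1$. The sum of $w(x)$ over vertices lying in some set is at most $2L$.

Run phases $j=0,1,\dots,J$, where $J=\lceil\log_2(2\sqrt L)\rceil$. In phase $j$, scan the light vertices. If $x$ currently lies in at least $w(x)/2^j$ sets of $\mathcal U$, do the following:

- Create the window $W_x=\{x\}\cup\mathrm{ne}_H(x)$, of size $w(x)\le2\sqrt L$.
- Remove from $\mathcal U$ every set $S$ that contains $x$.
- Assign each such $S$ to $W_x$ if $S\subseteq W_x$. Otherwise declare $S$ incomplete, which is correct because $x\in S$.

After phase $j$, every light vertex $x$ lies in fewer than $w(x)/2^j$ sets of $\mathcal U$. In particular, $\mathcal U$ is empty after phase $J$.

We claim that at the start of phase $j$,
$$|\mathcal U|\le\frac{4L}{2^jt}.$$
For $j=0$, this follows from $t|\mathcal U|\le L$. For $j\ge1$, counting incidences between pooled sets and light vertices after phase $j-1$ gives $t|\mathcal U|\le 2L/2^{j-1}$.

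A window $W_x$ created in phase $j$ removes at least $|W_x|/2^j$ sets from the pool. By the claim, the windows of one phase have total size at most $4L/t$. The total over all windows is at most
$$2\sqrt L+4(J+1)L/t=\tilde O(L/t),$$
where we used $t\le\sqrt L$.

In both cases, every assigned set has more than $t$ vertices, so at most $L/t$ sets are assigned. To implement Case (2), keep for each vertex its incidence list and the number of pooled sets containing it. Each phase scans $O(L)$ vertices, each vertex creates at most one window, and each set is removed once. Case (2) therefore takes $\tilde O(L)$ time. ∎

### Proof of Theorem 2

(1) Consider a family $\mathcal S$ of subsets of a vertex set $W$. Form a tripartite graph on $\mathcal S$ and two copies of $W$. Join each set to both copies of its members. Join the first copy of $x$ to the second copy of $y$ when $x\ne y$ and $x,y$ are nonadjacent in $H$. This graph has a triangle exactly when some member of $\mathcal S$ is incomplete.

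For UG verification with $W=R$, the tripartite graph has at most $2n$ vertices. This gives the $O(n^\tau)$ bound.

For the sparse bound, apply Lemma 2. Consider a window with $D$ vertices and $b_W$ assigned sets. Build its adjacency matrix in $\tilde O(D^2)$ time. Split its sets into $\lceil b_W/D\rceil$ groups of at most $D$, and run one triangle detection on at most $3D$ vertices for each group. The window costs
$$\tilde O\big((D+b_W)D^{\tau-1}\big). \tag{A.1}$$
If the detector is randomized, logarithmically many repetitions control the total error.

By Lemma 2, $D\le2\sqrt L$, and the quantities $D+b_W$ sum to $\tilde O(L/t)$. The total time is therefore
$$\tilde O\Big(Lt+\frac Lt\,L^{(\tau-1)/2}\Big).$$
The choice $t=L^{(\tau-1)/4}$ lies in $[1,\sqrt L]$ and gives $\tilde O(L^{(\tau+3)/4})$. Finally, $L\le m$.

(2) For each group, multiply its set–vertex incidence matrix by the non-adjacency matrix of the window, taken with zero diagonal. The entry $(S,y)$ counts the members of $S\setminus\{y\}$ that are not adjacent to $y$. Hence $S$ is complete exactly when this entry vanishes for all $y\in S$.

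This decides each set separately and deterministically. It satisfies (A.1) for every fixed $\tau\in(\omega,3]$, which gives the stated bound. To list simplicial vertices, use the batch consisting of $H=G$ and all nonempty vertex neighborhoods. Its size is $3m$. ∎

Corollary 1 follows from Theorems 1(1) and 2(2).

### Proof of Lemma 3

**Correctness.** Let $B$ and $C$ be disjoint complete sets, and let $y,y'\in B$. Suppose that some $x\in C$ is adjacent to $y$ but not $y'$, and some $x'\in C$ is adjacent to $y'$ but not $y$. Then $x-y-y'-x'-x$ is a hole of length four, which is excluded. The neighborhoods in $C$ are therefore nested. Consequently, if $y$ minimizes $d(y,C)$ over $B$, every neighbor of $y$ in $C$ is adjacent to all of $B$.

During a call, we maintain three invariants:

- Every part is complete.
- $B$ is a complete subset of $S$, and its vertices lie in parts already processed in this call.
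- Every vertex of $S\setminus B$ lies in a part not yet processed.

The second invariant makes $B$ disjoint from the next part $C$. If the test in Line 6 fails, it exhibits two nonadjacent vertices of $S$. If it passes, nesting shows that $B\cup(S\cap C)$ is complete.

Line 9 creates a complete part, which is processed in the next round. Its level is at most $\lfloor\log_2D\rfloor$, because $2^{\ell+1}\le|B|\le D$. Removing vertices from the old parts keeps them complete. Thus the invariants are preserved. At Line 11 no part meeting $S$ remains unprocessed, so $S=B$ is complete.

**Running time.** In round $\ell$, all vertices of $B$ lie in parts of level at most $\ell$. Each move therefore strictly raises the level of the moved vertex, and there are $O(D\log D)$ moves over all calls. A move changes the counts of two parts and costs $O(D)$. Initialization and moves cost $O(D^2\log D)$ in total.

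A part of level $\ell$ is created with at least $2^\ell$ vertices, and each vertex enters level $\ell$ at most once. Hence at most $D/2^\ell$ parts of level $\ell$ are ever created.

Whenever Line 5 runs in round $\ell$, we have $|B|<2^{\ell+1}$. This line therefore costs $O(D)$ per round. Forming the sets $S\cap C$ and running Lines 6 and 7 also costs $O(D)$ per round. Apart from moves, each call takes $O(D\log D)$ time. ∎

### Proof of Theorem 3

(1) Apply Lemma 3 to $H=G_R$ and the at most $n$ component neighborhoods. This takes $O(n^2\log n)$ time.

For the sparse bound, apply Lemma 2 with $t=L^{1/4}$. Each window induces a graph without holes of length four, so Lemma 3 gives (A.1) with $\tau=2$. Summing as in the proof of Theorem 2 gives $\tilde O(L^{5/4})$.

(2) If $4\in\Lambda$, the instances used in Theorem 1 satisfy the promise. The equivalence follows from Theorems 1(3) and 2(1). ∎

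### Proof of Lemma 4

If $Q$ separates $x$ from $y$ in $U$, then $Q\cap R$ separates them in $U_R$. Thus $\kappa_{U_R}(x,y)\le\kappa_U(x,y)$.

Suppose that $U$ is collapsible onto $R$. On any path from $x$ to $y$, each excursion through $M$ can be replaced by an edge between its two ends in $R$. This gives a path in $U_R$ on a subset of the same vertices. Every separator in $U_R$ is therefore a separator in $U$, and equality holds.

Conversely, suppose that a component $C$ of $U_M$ has distinct nonadjacent neighbors $x,y\in R$. Every separator of $x$ and $y$ in $U$ contains a separator in $U_R$ and also a vertex of $C$. Hence $\kappa_U(x,y)\ge\kappa_{U_R}(x,y)+1$. ∎

### Proof of Theorem 4

(1) We first show that all values $\kappa_H(x,y)$ of a chordal graph $H$ on $k$ vertices can be computed in $O(k^2)$ time.

In that time one can build a clique tree [18]. This is a tree on the at most $k$ maximal cliques in which the cliques containing any given vertex form a subtree. Different components of $H$ are joined by tree edges with empty intersection.

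For nonadjacent $x,y$, let $K_0,\dots,K_p$ be the shortest tree path between their two disjoint subtrees. We claim that
$$\kappa_H(x,y)=\min_{1\le i\le p}|K_{i-1}\cap K_i|. \tag{A.2}$$
Each of these intersections avoids $x$ and $y$. It also separates them, since every vertex outside it has its subtree on one side of the tree edge, and adjacent vertices have intersecting subtrees. Conversely, a set smaller than all these intersections misses a vertex in each one. Consecutive chosen vertices lie in a common clique, so they connect $x$ to $y$. This proves (A.2).

Compute $|K\cap K'|$ and $K'\setminus K$ for both directions of every tree edge, in $O(k^2)$ time. For each $x$, traverse the tree from a clique containing $x$. Along each root path, carry the minimum size of the intersections that do not contain $x$. On passing from $K$ to $K'$, update this minimum and assign it to each $y\in K'\setminus K$ not adjacent to $x$. Each vertex $y$ is introduced at most once, so a traversal takes $O(k)$ time.

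To preprocess $G^*$, store its adjacency matrix, the number of parents of each vertex, and the table $\kappa_U$ for its undirected part $U$. This takes $O(n^2)$ time.

Given $R$, read the corresponding submatrix. We have $\mathrm{ch}_{G^*}(M)=\emptyset$ exactly when every vertex of $R$ has all its parents in $R$, and the stored counts decide this. Next compute $\kappa_{U_R}$, which is possible because $U_R$ is chordal, and compare it with the stored table. By Lemma 4, this decides the second condition of Proposition 1. The query takes $O(|R|^2)$ time.

(2) Given a $k\times k$ Boolean matrix $A$, form a DAG on the vertices
$$x_1,\dots,x_k,\quad y_1,\dots,y_k,\quad s,\ s'.$$
Include $x_i\to y_j$ when $A_{ij}=1$, and include $s\to y_j\leftarrow s'$ for every $j$. Each edge belongs to a v-structure, so this DAG is its own CPDAG. Its undirected part has no edges and is collapsible onto every set.

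For Boolean vectors $u,v$, put
$$M=\{x_i:u_i=1\}\cup\{y_j:v_j=0\}.$$
An arrow leaves $M$ exactly when $u_i=A_{ij}=v_j=1$ for some $i,j$. One verification therefore computes $u^{\mathsf T}Av$, with $O(k)$ additional work.

We may assume $\varepsilon<1$. Since $n=2k+2$, a query time of $O(n^{2-\varepsilon})$ would answer $k$ online queries in $\tilde O(k^{3-\varepsilon})$ time after polynomial preprocessing. This contradicts OMv by [7]. The last assertion follows from $|R|\le n$ and $n+m\le n^2$. ∎
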